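# Hamming Norms Under Deletions: High Probability and Constant Update Time at Any Fixed Accuracy (Finding a Common Denominator)

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hamming norm of a stream of insertions and deletions is the number of items whose net count is nonzero. Cormode, Datar, Indyk, and Muthukrishnan estimate it within $1\pm\epsilon$, with failure probability $\delta$, at a cost of $O(\epsilon^{-2}\log 1/\delta)$ operations per update. Later work removed the dependence on $\epsilon$, but the cost still grew with the confidence. We consider streams over $n$ items, with length and increments polynomial in $n$, on a standard word RAM. For every fixed $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, we obtain *constant* worst-case update time. For all $\epsilon$ and $\delta$, the update time is $O(\log^4(2+\log 1/\delta))$. The space equals the best published bound, and a query takes time linear in the sketch size up to factors polylogarithmic in $n$. The main tool is the *fraction sketch*, a single number modulo 1 whose denominator reveals the norm. We also prove that nonadaptive algorithms with polylogarithmic space need $\Omega(\log\log n)$ time per update when $\delta=1/n$.

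**Index Terms**—Data stream analysis, Hamming norm, distinct elements with deletions, update time, word-level parallelism.

## 1 Introduction

A router, a sensor array, or a busy database produces updates too quickly for them to be stored and examined later. Such a stream describes a state vector $\boldsymbol a=(a_1,\dots,a_n)$, initially zero, in which the update $(i,d)$ adds the integer $d$ to $a_i$. The *Hamming norm* $|\boldsymbol a|_H=|\{i:a_i\ne0\}|$ counts the items that are present. For two streams, $|\boldsymbol a-\boldsymbol b|_H$ counts the items on which they disagree.

Cormode et al. [7, Theorem 4] gave the first sketch for this norm. It has $O(\epsilon^{-2}\log1/\delta)$ counters, and every update changes all of them. Kane, Nelson, and Woodruff [14] achieved constant update time when $\delta$ is constant. To reach a smaller $\delta$, one runs $O(\log1/\delta)$ copies of their algorithm, so an answer that holds with probability $1-1/n$ costs $O(\log n)$ time per update. This paper shows that, at fixed accuracy, this slowdown can be avoided.

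Our contributions are the following. The upper bounds are for streams with polynomially bounded length and increments, on a RAM with $\Theta(\log n)$-bit words.

1. We give a sketch that estimates $|\boldsymbol a|_H$ within $1\pm\epsilon$ with probability $1-\delta$, with no promise on the size of the norm or the signs of the entries (Theorem 3).
   - Its worst-case update time is
   $$O\!\left(\log^4\Big(2+\min\Big\{\frac1\epsilon\Big(1+\frac{\log1/\delta}{\log n}\Big),\ \log\frac1\delta\Big\}\Big)\right).\tag{1}$$
   This is $O(1)$ for fixed $\epsilon$ and $\delta\ge1/\mathrm{poly}(n)$. For every $\epsilon$, it improves the dependence on $\delta$ exponentially over repetition.
   - It uses $O(\epsilon^{-2}\log(1/\delta)\log n\,(\log1/\epsilon+\log\log n))$ bits, the same as the repeated algorithm of [14].
   - A query takes $\epsilon^{-2}\log(1/\delta)\,\mathrm{polylog}\,n$ time. This is slower than the $O(\log1/\delta)$ query time of that algorithm.
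   - Sketches of different streams can be added and subtracted (Theorem 4).
2. We introduce the fraction sketch, which handles small norms. The more items it has to count, the fewer bits it needs from each one. This lets a single machine operation serve many updates.
3. We show that constant time at $\delta=1/n$ is impossible, in polylogarithmic space, for algorithms that send each item to a predetermined set of memory cells (Theorem 5).

Section 2 explains why high confidence matters, and Section 3 reviews earlier work. Section 4 sets out the model and tools. The algorithm is in Section 5, the lower bound in Section 6, and closing remarks in Section 7.

## 2 Motivating High Confidence Estimates

### 2.1 Maintaining Statistics Over Long Streams

A query optimizer or network monitor consults the same sketch many times. With constant $\delta$, some of the answers may be wrong. With a suitable $\delta=1/\mathrm{poly}(n)$, a union bound makes the estimate correct at every point of the stream. The same choice covers all pairwise comparisons among polynomially many streams. Updates usually far outnumber queries in these settings, so update time is the cost to minimize.

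### 2.2 Auditing Streams That Nearly Agree

When two logs of the same traffic are compared, almost everything cancels. The norm of the difference may be twenty, although millions of items were present along the way. Sampling items cannot give high confidence here, because it misses all twenty too often. Nor can we keep a short list of items, as we could without deletions. Small norms turn out to be the difficult case.

## 3 Prior Work

### 3.1 Estimating the Hamming Norm

Flajolet and Martin [8] introduced probabilistic counting of distinct items. Cormode et al. [7] used stable distributions to allow entries of either sign. The best published space bound is the following, stated for polynomially bounded streams.

**Theorem 1 (Kane, Nelson, and Woodruff [14]).** *The Hamming norm can be estimated within $1\pm\epsilon$ with probability $2/3$, using $O(\epsilon^{-2}\log n\,(\log1/\epsilon+\log\log n))$ bits and $O(1)$ time per update and per query.*

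The median of a constant number of copies succeeds with probability $0.99$. We call this the *base estimator*. Woodruff and Yang [20] give a lower bound that matches its space when $\epsilon\ge1/\mathrm{polylog}\,n$. Wang [19] obtains the same space more simply, assuming a random oracle.

### 3.2 Update Time at High Confidence

The closest work is by Barkay, Porat, and Shalem [4, Section 4.2]. They divide the items among $\Theta(\log1/\delta)$ base estimators and evaluate the dividing hash function in batches. This gives a constant-factor estimate in $O((\log\log1/\delta)^2)$ time per update, provided the norm is at least of order $\log1/\delta$. Section 5.1 follows their scheme.

For streams without deletions, Aamand et al. [1] avoid repetition by tabulation hashing, whose tables have $n^{\Omega(1)}$ entries. Larsen, Nelson, and Nguyễn [15] ask whether the factor $\log 1/\delta$ in update time is necessary, and name distinct elements as one instance. They prove lower bounds for nonadaptive algorithms for several other problems. Alman and Yu [2] show that buffering and fast matrix multiplication can maintain $\log n$ small Count sketches in $O(\log^{0.582}n)$ time per update.

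### 3.3 Sources of Our Techniques

Batch evaluation of polynomial hash functions on streams appears in [13]. Composing hash functions with shrinking range and growing independence is the method of Celis et al. [6]. Our packed arithmetic is in the style of Fredman and Willard [9]. Recovering a small set difference from a rational function [16], or from a rational number [3], is known from set reconciliation. The fraction sketch differs from these in that it does not recover the items. It works modulo 1, which reduces each count by its own random modulus, and it measures only the length of the resulting denominator.

## 4 Preliminaries

### 4.1 Data Stream Model

The stream has $n^{O(1)}$ updates $(i,d)$, with $i\in[n]$ and $|d|\le n^{O(1)}$. It does not depend on the algorithm's random choices. We write $S$ for the support of $\boldsymbol a$ at query time and $L=|S|$. Logarithms are to base 2 unless marked.

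The machine performs addition, subtraction, multiplication, integer division, shifts, and bitwise operations on $\Theta(\log n)$-bit words in constant time. Fix a power of two $w=\Theta(\log n)$ such that $2^w$ exceeds $n^4$, the number of updates, and the sum of all $|d|$. We may treat $w$ as the word length. Primes, masks, and random seeds are prepared before the stream begins. They count toward space but not toward update time.

Throughout, put
$$k=\lceil\log1/\delta\rceil,\qquad K=k/\epsilon^2,\qquad B=\lceil1+k/w\rceil,\qquad A=B/\epsilon .$$
It suffices to achieve relative error $62\epsilon$ and failure probability $O(\delta)$ for $\epsilon\le1/128$, since both parameters can then be rescaled. We assume that $n$ is large and $K<n$, since otherwise we can store $\boldsymbol a$ itself. Let $p_0$ be a prime between $2^{w+1}$ and $2^{w+2}$.

**Buffering.** Suppose a batch of $N$ updates can be processed in time $NT$ with $O(N)$ extra words. Then the worst-case update time can be made $O(T)$: while one buffer fills, each arriving update advances the work on the previous buffer by $O(T)$ steps [2, Proposition 1]. A query works on a copy of the memory. It finishes all pending work, padding incomplete batches with zero increments.

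### 4.2 Hash Functions

A uniformly random polynomial with $D$ coefficients over $\mathbb F_p$ is a $D$-wise independent hash function. If its value is reduced modulo $m\le p$, each residue has probability at most $1/m+1/p\le2/m$. We use two further facts.

**Fact 1.** If $R$ is even and $X$ is a sum of $N$ indicators that are $R$-wise independent, then $\|X-\mathbb EX\|_R\le\sqrt{RN}$, where $\|Z\|_R=(\mathbb E|Z|^R)^{1/R}$.

This moment is the same as under full independence, where the bound follows from symmetrization and Khintchine's inequality.

**Fact 2 (Pagh and Pagh [17]).** There is a random hash function from $[n]$ to a given range of size $n^{O(1)}$, with $O(N)$ words of space and constant evaluation time, that is fully random on any fixed set of at most $N$ items except on an event of probability $O(1/N)$.

### 4.3 Arithmetic on Batches

Integers of $v$ words can be multiplied and divided in $O(v\log^2 2v)$ time and $O(v)$ words. Padé approximants and continued fraction convergents can be found in nearly linear time and linear space by the fast Euclidean algorithm [10], [18].

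For a power of two $b\le\sqrt w$, a *$b$-packed word* holds $b$ nonnegative integers in fields of $w/b$ bits. For $b=1$ we simply mean one integer of $O(w)$ bits.

**Lemma 1.** *Suppose all operands and results are nonnegative and have at most $w/(2b^2)$ bits. Then addition, subtraction, multiplication, a fixed shift, or a fixed mask can be applied to all fields of $b$-packed words in $O(1)$ time.*

**Proof.** Only multiplication needs an argument. Divide the bits into slots of length $\tau=w/b^2$, so that the operands $x_i,y_i$ lie in slot $bi$ of their words, for $0\le i<b$. We make three multiplications.

1. Multiply the first word by $\sum_{j<b}2^{\tau(b-1)j}$. This copies $x_i$ to the slots $bi+(b-1)j$. Keep the copy with $j=b-1-i$, which is in slot $(b-1)^2+i$, and shift it to slot $i$.
2. Multiply by the second word. This puts $x_iy_j$ in slot $i+bj$. Keep the slots $(b+1)i$.
3. Multiply by $\sum_{j<b}2^{\tau j}$. This copies $x_iy_i$ to the slots $(b+1)i+j$. Keep the copy with $j=b-1-i$, which is in slot $bi+b-1$, and shift it to slot $bi$.

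In each step, distinct pairs $(i,j)$ give distinct slots, so there are no carries between slots. All numbers have $O(w)$ bits. □

**Lemma 2.** *There is an absolute constant $\gamma\ge1$ with the following property. Let $u=O(w)$, and let $p<2^u$ be prime. Let $b,D$ be powers of two with $b^2\le D\le2^{u-2}$, and suppose that $b=1$ or $\gamma b^3u\le w$. Given $D$ inputs in $b$-packed form, each of the following takes $O((D/b)\log^4 2D)$ time and $O(D/b)$ words:*

*(a) evaluating a stored polynomial with $D$ coefficients over $\mathbb F_p$ at the inputs, with the outputs packed in the same positions;*

*(b) adding $D$ fractions with numerators in $[0,2^u)$ and denominators in $[1,2^u)$, without reducing the result;*

*(c) for $b=1$, adding $D$ power series $d/(1+xY)$ over $\mathbb F_p$, modulo $Y^{2D}$.*

**Proof.** *Polynomials as integers.* Store the coefficients of a polynomial in consecutive slots of $8u$ bits. One integer multiplication yields the coefficients $c<2^{3u}$ of a product, not yet reduced modulo $p$. With $\mu=\lceil2^{4u}/p\rceil$, we have $\lfloor c/p\rfloor=\lfloor c\mu/2^{4u}\rfloor$, because $0\le c\mu/2^{4u}-c/p<2^{-u}<1/p$ (compare [12]). Since $c\mu$ fits in a slot, all coefficients are reduced at once by two multiplications, a shift, a mask, and a subtraction. Each polynomial operation therefore takes $O(1)$ integer operations.

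*The trees.* Place the inputs at the leaves of a complete binary tree. For (b) and (c), combine numerator–denominator pairs upward by
$$(N_1,Q_1),(N_2,Q_2)\mapsto(N_1Q_2+N_2Q_1,\ Q_1Q_2).$$
A series with constant term 1 is inverted to the required order with $O(\log 2D)$ multiplications, using $1/(1-E)=\prod_{t\ge0}(1+E^{2^t})$. This completes (c).

For (a) we use transposed evaluation [5]. Store the polynomial as $h(x)=\sum_{t<D}f_t(-x)^{D-1-t}$, which is the coefficient of $Y^{D-1}$ in $f(Y)/(1+xY)$, where $f=\sum_t f_tY^t$. For a node $\nu$ with $s$ leaves, let $P_\nu$ be the product of $1+xY$ over those leaves. Let $W_\nu$ be the polynomial of degree less than $s$ whose coefficients are those of $Y^{D-s},\dots,Y^{D-1}$ in $f/P_\nu$.

At the root, $W_\nu$ comes from series inversion. If $\nu$ has children $\nu',\nu''$, then $f/P_{\nu'}=(f/P_\nu)P_{\nu''}$ and $\deg P_{\nu''}\le s/2$. So $W_{\nu'}$ consists of coefficients $s/2,\dots,s-1$ of $W_\nu P_{\nu''}$. At a leaf, $W_\nu=h(x)$.

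*Cost of the bottom levels.* Take $b$ packed words at a time, and let the entries in each field position be the leaves of one bottom subtree. These $b$ subtrees execute the same $O(b)$ instructions on numbers of $O(bu)$ bits. For large enough $\gamma$, Lemma 1 runs them together in $O(b)$ time. Moving the value at a subtree's root into or out of its field takes constant time. The total is $O(D/b)$.

*Cost of the top levels.* The remaining tree has $D/b$ leaves, and a node above $v$ of them holds $O(v)$ words. Its sum, or its product $P_\nu$, is computed from these leaves in $O(v\log^32D)$ time and $O(v)$ words. For (a), descend depth first and recompute the children's products at each node. This costs one more factor of $\log2D$ and keeps the space at $O(D/b)$ words. The masks for all levels fit in the same space. □

## 5 Our Hamming Norm Computation

We treat large and small norms separately. Sections 5.1 and 5.2 give a first algorithm with update time $O(\log^42k)$. Sections 5.3 to 5.5 shorten the items and introduce the fraction sketch, which brings the time down to $O(\log^4A)$.

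Let $R$ be the least power of two with $R\ge2k$. Put $L_0=\lceil CK\rceil$ and $\Lambda=12L_0$, where the absolute constant $C\ge64$ is fixed in Section 5.3. Then $L_0\ge16R/\epsilon^2$.

### 5.1 Estimating Large Norms

Let $p\ge R/\epsilon$ be prime, let $z:[n]\to\mathbb F_p$ be a fixed map, and let $h$ be at least $R$-wise independent over $\mathbb F_p$. Keep $R$ independent base estimators. Send the update $(i,d)$, unchanged, to estimator number $h(z(i))\bmod R$. Let $E_*$ be $R$ times the median of their answers.

Call $z$ *good* if $S$ can be partitioned into blocks $U$ with $|U|\ge L_0$ and $|U|-|z(U)|\le\epsilon|U|$.

**Lemma 3.** *Suppose that $L<L_0$ or that $z$ is good. With probability at least $1-2\delta$, both of the following hold: if $E_*\ge6L_0$, then $|E_*-L|\le62\epsilon L$; and if $E_*<6L_0$, then $L\le\Lambda$.*

**Proof.** Let $N_r$ be the number of items of $S$ sent to estimator $r$. Given $h$, the probability that at least $R/4$ estimators fail is at most $2^R100^{-R/4}\le\delta$. Assume that fewer fail. At most $R/5$ of the $N_r$ exceed $5L/R$, so $E_*\le5(1+\epsilon)L\le6L$. This proves the lemma when $L<L_0$.

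Now let $z$ be good. In each block, choose one representative for each value of $z$. At most $\epsilon L$ items are left out. Fix a set $I$ of estimators, and let $X_U$ count the representatives of block $U$ sent into $I$. By Fact 1,
$$\|X_U-\mathbb EX_U\|_R\le\sqrt{R|U|}\le\epsilon|U|/4 .$$
By the triangle inequality and Markov's inequality, $\sum_UX_U$ exceeds its mean by more than $\epsilon L$ with probability at most $4^{-R}$. That mean is at most $(|I|/R+R/p)L$. So, except with probability $2^R4^{-R}\le\delta$, every $I$ satisfies
$$\sum_{r\in I}N_r\le|I|L/R+3\epsilon L .$$

It follows that $\sum_r|N_r-L/R|\le6\epsilon L$. Hence at most $R/10$ of the $N_r$ lie outside $(1\pm60\epsilon)L/R$. More than half of the answers then lie in $(1\pm62\epsilon)L/R$, so $|E_*-L|\le62\epsilon L\le L/2$. Both conclusions follow. □

### 5.2 Counting Small Norms Exactly

**Lemma 4.** *For a power of two $D=O(K)$, there is a deterministic counter with $O(D)$ words and update time $O(\log^42D)$ that returns $L$ whenever $L\le D$.*

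**Proof.** Maintain $\sum_ia_i/(1+iY)$ modulo $Y^{2D}$ over $\mathbb F_{p_0}$, using Lemma 2(c) and buffering. In lowest terms, this rational function has a denominator of degree exactly $L$ and a numerator of smaller degree. Two such functions with denominators of degree at most $D$ are equal if they agree modulo $Y^{2D}$. Padé approximation therefore finds $L$. □

**Lemma 5.** *There is a structure with $O(K)$ words and update time $O(\log^42k)$ that returns $L$ with probability $1-O(\delta)$ whenever $L\le\Lambda$.*

**Proof.** Suppose first that $\delta\le\epsilon$. Let $D$ be the least power of two with $D\ge12k$. Hash the items $D$-wise independently into $M=\lceil\Lambda/k\rceil$ buckets, using Lemma 2(a) with $b=1$ and $p=p_0$. Give each bucket its own counter from Lemma 4. Since $M=O(\epsilon^{-2})=O(4^k)$, some bucket receives $D$ items of $S$ with probability at most
$$M\binom{\Lambda}{D}(2/M)^D\le M(2e/12)^D\le M2^{-12k}=O(\delta).$$
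Otherwise, the bucket counts sum to $L$. The space is $O(MD)=O(K)$ words.

If $\delta>\epsilon$, use an invertible Bloom lookup table [11]. There are four arrays of $10\Lambda$ cells, addressed by independent functions from Fact 2. These are fully random on $S$ except with probability $O(1/\Lambda)=O(\delta)$. Choose $\xi$ uniformly from $\mathbb F_{p_0}\setminus[n]$. Each cell keeps three sums over its items: the integers $\alpha=\sum a_i$ and $\beta=\sum ia_i$, and $\phi=\sum a_i/(\xi-i)\in\mathbb F_{p_0}$. The last is stored as a numerator and a denominator, so updates take constant time.

To answer a query, repeatedly find a cell with $\alpha\ne0$, $i=\beta/\alpha\in[n]$, and $\phi=\alpha/(\xi-i)$. Count this item and subtract it from its four cells. With a queue, this takes $O(\Lambda)$ tests. A cell with two or more items passes a test only if $\xi$ is one of fewer than $n$ roots of a nonzero rational function. A union bound along the error-free execution, which does not depend on $\xi$, bounds the chance of any false pass by $O(\Lambda n/p_0)=O(n^{-2})=O(\delta)$.

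The process stalls only if some $s\ge2$ items occupy at most $s/2$ cells in each array. This has probability at most
$$\sum_{s=2}^{\Lambda}\binom\Lambda s\left(2^s\Big(\frac s{10\Lambda}\Big)^{s/2}\right)^4\le\sum_{s=2}^\Lambda\Big(\frac s{2\Lambda}\Big)^s=O(\Lambda^{-2})=O(\delta).\qquad\square$$

**The first algorithm.** Apply Lemma 3 with $z(i)=i$ and $p=p_0$, evaluating $h$ in batches of $R$ by Lemma 2(a). Return $E_*$ if $E_*\ge6L_0$, and otherwise return the answer of Lemma 5. The update time is $O(\log^42k)$, and the space is $O(K)$ words beyond the base estimators.

If $A>w^{1/100}$, then $k\le Aw\le A^{101}$, so this time is already $O(\log^4A)$. *For the construction of the second algorithm we therefore assume $A\le w^{1/100}$.* In particular, $\epsilon\ge w^{-1/100}$ and $K\le A^2w\le w^{1.02}$.

### 5.3 Shortening the Items

Let $J$ be the least integer with $2^J\ge\log^{12}K$, and put
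$$\ell_j=w/2^j,\qquad\theta_j=17A\,2^j .$$
For large $n$ we have $\ell_J\ge w^{0.9}$. Also $A\le2\sqrt K+K/w$, while $2^J=O(\sqrt K)$ and $2^J\le w$. Hence $\theta_{J+1}=O(K)$, and we fix $C$ so that $L_0\ge\theta_{J+1}$.

For $0\le j<J$, let $D_j$ be the least power of two that is at least $3\theta_{j+1}$. Let $D_J$ be the least power of two that is at least $\Lambda$. Then
$$8B2^j\le D_j\le D_J\le w^2,\qquad\textstyle\sum_jD_j=O(K).$$

For $1\le j\le J$, choose a prime $p_j$ between $2^{\ell_j+1}$ and $2^{\ell_j+2}$. Let $h_j$ be a random polynomial with $D_j$ coefficients over $\mathbb F_{p_{j-1}}$, chosen independently for each $j$. Each item receives a sequence of ever shorter names:
$$z_0(i)=i,\qquad z_j(i)=h_j(z_{j-1}(i))\bmod2^{\ell_j}.$$
Short names do collide with probability far above $1/n$. What we can guarantee is that only a few of them collide.

**Lemma 6.** *Fix $U\subseteq[n]$ with $|U|\le w^2$. With probability at least $1-\delta/n$, we have $|U|-|z_j(U)|\le8B2^j$ for all $0\le j\le J$.*

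**Proof.** Condition on $h_1,\dots,h_{j-1}$ and put $t=4B2^j$. If $|z_{j-1}(U)|-|z_j(U)|\ge t$, then there is a forest with $t$ edges on $z_{j-1}(U)$ in which the two ends of every edge receive the same new name. There are at most $w^{4t}$ forests with $t$ edges, and each involves at most $2t\le D_j$ vertices. By $D_j$-wise independence, the probability is at most
$$(w^42^{1-\ell_j})^t\le2^{-\ell_jt/2}=2^{-2Bw}.$$
Summing the losses over the stages gives the stated bound. The total failure probability is at most $J2^{-2Bw}\le\delta/n$, since $Bw\ge w+k$. □

The second algorithm applies Lemma 3 with $z=z_J$, $p=p_J$, and a fresh polynomial $h$ with $D_J$ coefficients. If $L\ge L_0$, fix a partition of $S$ into at most $n$ blocks, each of size between $L_0$ and $2L_0$. Since $8B2^J\le\epsilon\theta_J\le\epsilon L_0$, Lemma 6 shows that $z_J$ is good with probability at least $1-\delta$.

### 5.4 Creating the Fraction Sketch

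To benefit from short names, we must shorten the counts too. Reducing all counts by one short random modulus is not safe enough, since they may all equal the same multiple of it. We therefore give each name its own modulus.

**Definition 1.** *For $1\le j\le J$, put $q_j(i)=2^{\ell_j}+z_j(i)$. The $j$th fraction sketch is*
$$F_j=\sum_{i=1}^n\frac{a_i}{q_j(i)}\bmod1 .$$
*Its estimate is $E_j=\lfloor\log\operatorname{den}(F_j)\rfloor/\ell_j$, where $\operatorname{den}$ denotes the denominator in lowest terms.*

Each item of $S$ should lengthen the denominator by about $\ell_j$ bits. The next lemma limits what can be lost to common factors.

**Lemma 7.** *Let $X$ be a nonzero integer with $|X|\le2^{w^3}$. Let $q$ be a random integer in $[2^\ell,2^{\ell+1})$ that takes each value with probability at most $2^{1-\ell}$. Then $\mathbb E[\gcd(q,X)^{1/4}]\le2^{14w^{3/4}}$.*

**Proof.** A positive integer $m$ divides $q$ with probability at most $4/m$. Also, $X$ has at most $w^3$ distinct prime factors $\pi$. Using $(1-x)^{-1}\le e^{2x}$ for $0\le x\le2^{-3/4}$, the expectation is at most
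$$4\sum_{m\mid X}m^{-3/4}\le4\prod_{\pi\mid X}\frac1{1-\pi^{-3/4}}\le4\exp\Big(2\sum_{r=1}^{w^3}r^{-3/4}\Big)\le4e^{8w^{3/4}}\le2^{14w^{3/4}}.\qquad\square$$

**Theorem 2.** *With the parameters of Section 5.3, if $L\le D_j$, then $|E_j-L|\le\epsilon(L+\theta_j)$ with probability at least $1-2\delta/n$.*

**Proof.** Write $\ell=\ell_j$. The denominator divides $\prod_{i\in S}q_j(i)$, so $E_j\le L(1+1/\ell)\le(1+\epsilon)L$.

For the lower bound, group the items of $S$ by their name $z_{j-1}$. Let $\alpha_1,\dots,\alpha_{L'}$ be the nonzero group totals. By Lemma 6, with probability at least $1-\delta/n$ there are at least $L-4B2^j$ groups. Then at most $8B2^j$ items share a group with another item, so
$$L'\ge L-8B2^j.\tag2$$
Condition on $h_1,\dots,h_{j-1}$ for which (2) holds. Since $L'\le D_j$, the moduli $m_1,\dots,m_{L'}$ that $q_j$ assigns to these groups are independent. Put
$$\Delta_c=\operatorname{den}\Big(\sum_{t\le c}\frac{\alpha_t}{m_t}\Big),\qquad\Delta_0=1,\qquad G_c=\gcd(m_c,\ \alpha_c\Delta_{c-1}).$$

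If two fractions have reduced denominators $x$ and $y$, the denominator of their sum is a multiple of $xy/\gcd(x,y)^2$. Indeed, a prime that occurs to different powers in $x$ and $y$ occurs to the larger power in that denominator.

Apply this with $x=\Delta_{c-1}$ and $y=m_c/g$, where $g=\gcd(m_c,\alpha_c)$, and put $g'=\gcd(x,y)$. The product $gg'$ divides both $m_c$ and $\alpha_c\Delta_{c-1}$, so $gg'\le G_c$. Hence
$$\Delta_c\ge\frac{\Delta_{c-1}m_c}{g\,g'^2}\ge\frac{\Delta_{c-1}2^\ell}{G_c^2}.\tag3$$

Given $m_1,\dots,m_{c-1}$, the integer $\alpha_c\Delta_{c-1}$ is fixed and nonzero. Its absolute value is at most $2^{w+L(\ell+1)}\le2^{w^3}$. Applying Lemma 7 once for each $c$ gives
$$\mathbb E\prod_cG_c^{1/4}\le2^{14Lw^{3/4}}.$$
By Markov's inequality, except with probability $2^{-Bw}\le\delta/n$,
$$\sum_c\log G_c\le56Lw^{3/4}+4Bw.\tag4$$
Combining (2), (3), and (4), and using $w/\ell=2^j$,
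$$E_j\ge L-8B2^j-\frac{112w^{3/4}}{\ell}L-8B2^j-1 .$$
For large $n$, we have $112w^{3/4}/\ell\le112w^{-0.15}\le\epsilon$. Finally, $16B2^j+1\le\epsilon\theta_j$. □

### 5.5 Computation in the Streaming Model

The second algorithm keeps the $R$ base estimators, the sketches $F_1,\dots,F_J$, and one counter from Lemma 4 with capacity $D_0=O(A)$. That counter costs $O(\log^4A)$ time per update. Everything else is updated in batches of $D_J$.

**Storing the Sketches.** Put $H_j=2^{D_j(\ell_j+1)}$. We store $F_j$ modulo 1 in fixed point, with $2\log H_j+w+2$ bits after the point. Each group of $D_j$ updates is summed exactly, then rounded down once and added. Fewer than $2^w$ roundings affect the result, so the error modulo 1 is below $1/(4H_j^2)$.

If $L\le D_j$, then $\operatorname{den}(F_j)\le H_j$. In that case $F_j$ is, modulo 1, the last continued fraction convergent of the stored number with denominator at most $H_j$. So $E_j$ is obtained exactly. The stored numbers take $O(\sum_jD_j)=O(K)$ words.

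**Packing a Batch.** Let $b_j$ be the largest power of two with $4\gamma b_j^3\le2^j$, or 1 if there is none. Then
$$b_1=1,\qquad b_j=\Theta(2^{j/3}),\qquad b_{j+1}\in\{b_j,2b_j\},\qquad b_j^2\le D_j .$$
Stage $j$ works on $b_j$-packed words, and Lemma 2 applies there with $u=4\ell_j$. To pass from $b$-packing to $2b$-packing, merge the words in pairs by $(U,V)\mapsto U+2^{w/2b}V$. Masks and a shift undo this. Moving a list of $O(\ell_j)$-bit values between stages $j$ and $j+1$, in either direction, therefore costs $O(1/b_j)$ per update.

**Processing a Batch.** There are four steps.

1. *Names.* For $j=1,\dots,J$, compute $z_j$ and $q_j$ by Lemma 2(a), in groups of $D_j$. Compute $h(z_J)$ in the same way. Unpack these last values and send each original update to its base estimator.

2. *Products.* For each update, compute $Q_J=q_J$, and then $Q_j=q_jQ_{j+1}$ for $j=J-1,\dots,1$. Note that $Q_j<2^{2\ell_j+J}\le2^{3\ell_j}$.

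3. *Increments.* We need a short integer congruent to $d$ modulo $q_j$, but cannot afford to read all of $d$ at every stage. With $O(1)$ ordinary divisions, compute the fractional part of $d/Q_1$, truncated to $8\ell_1$ bits, and call it $y_1$. Let $y_{j+1}$ be the fractional part of $q_jy_j$, truncated to $8\ell_{j+1}$ bits. Then $y_j$ is within $2^{1-8\ell_j}$ of $d/Q_j$ modulo 1. This follows by induction, because $q_j\cdot d/Q_j=d/Q_{j+1}$ and
$$q_j2^{1-8\ell_j}\le2^{2-7\ell_j}\le2^{-8\ell_{j+1}}.$$
Since $Q_j2^{1-8\ell_j}<1/2$, the integer $r_j=\lfloor Q_jy_j+1/2\rfloor$ is congruent to $d$ modulo $Q_j$, and hence modulo $q_j$. It lies in $[0,Q_j]$.

4. *Sums.* Add the fractions $r_j/q_j$ in groups of $D_j$ by Lemma 2(b). Convert each sum to fixed point by one division of $O(D_j/b_j)$-word integers, and add it to the stored $F_j$.

Apart from the computation of $y_1$, steps 2 and 3 use $O(1)$ operations of Lemma 1 per packed word at stage $j$, on numbers of at most $12\ell_j$ bits. For $j<J$ we have $\log D_j=O(j+\log A)$, and $\log D_J=O(\log K)$. The time per update is therefore
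$$O\Big(1+\sum_{j=1}^J\frac{\log^42D_j}{b_j}\Big)=O\Big(1+\sum_{j<J}\frac{(j+\log A)^4}{2^{j/3}}+\frac{\log^4K}{2^{J/3}}\Big)=O(\log^4A).\tag5$$
The last step uses $2^J\ge\log^{12}K$. The working space is $O(\sum_jD_J/b_j)=O(K)$ words. Buffering makes (5) a worst-case bound.

Queries are answered as in Fig. 1.

```
finish all buffered updates
if E_* >= 6 L_0 then return E_*
for j = J downto 1 do
    recover F_j by continued fractions and compute E_j
    if E_j >= 2 theta_j then return E_j
return the answer of the exact counter
```

Fig. 1. The query procedure of the second algorithm.

We can now prove the main result.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/2]$. Consider streams over $[n]$ with length and increments bounded by $n^{O(1)}$, on a RAM with $\Theta(\log n)$-bit words. There is a sketch of*
$$O\big(\epsilon^{-2}\log(1/\delta)\log n\,(\log1/\epsilon+\log\log n)\big)$$
*bits that estimates $|\boldsymbol a|_H$ within $1\pm\epsilon$ with probability at least $1-\delta$. Its worst-case update time is given by (1), and its query time is $\epsilon^{-2}\log(1/\delta)\,\mathrm{polylog}\,n$. In particular, for fixed $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, it uses $O(\log^2n\log\log n)$ bits and $O(1)$ time per update.*

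**Proof.** If $k\le A$ or $A>w^{1/100}$, use the first algorithm, which is correct by Lemmas 3 and 5. Otherwise use the second. In both cases the update time is $O(\log^4(2+\min\{A,k\}))$. The space is that of $R=O(k)$ base estimators plus $O(K)$ words. Finishing the buffered work and decoding take $K\,\mathrm{polylog}\,n$ time.

It remains to check Fig. 1. With probability $1-O(\delta)$, the conclusions of Lemma 3 hold, and so does the conclusion of Theorem 2 for every $j$ with $L\le D_j$. If $E_*$ is returned, its error is at most $62\epsilon L$. Otherwise, $L\le\Lambda\le D_J$.

Suppose the loop reaches stage $j$ with $L\le D_j$.

- If $E_j\ge2\theta_j$, then $(1+\epsilon)L\ge(2-\epsilon)\theta_j$, so $L\ge\theta_j$. The returned value has error at most $2\epsilon L$.
- If $E_j<2\theta_j$, then $(1-\epsilon)L<(2+\epsilon)\theta_j$, so $L\le3\theta_j\le D_{j-1}$.

If the loop ends without returning, then $L\le D_0$ and the exact counter is correct. Rescaling $\epsilon$ and $\delta$ by constants completes the proof. □

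The base estimator is used only as a black box. Any replacement with $s$ bits, constant update time, and accuracy $\epsilon/128$ with probability $0.99$ gives the same update time with $O((s+\epsilon^{-2}\log n)\log1/\delta)$ bits.

### 5.6 Computing Norms of Multiple Streams

**Theorem 4.** *Suppose several streams are sketched with the same random choices, and together they obey the bounds of Section 4.1. Then the Hamming norm of any fixed signed sum $\pm\boldsymbol a\pm\boldsymbol b\pm\cdots$ can be estimated from their sketches within $1\pm\epsilon$ with probability at least $1-\delta$.*

**Proof.** First finish the buffered updates. The counters of [14], the series of Lemma 4, the cells of Lemma 5, and the numbers $F_j$ are all additive functions of the state vector. We add or subtract them and recompute any tallies derived from them. The rounding errors in the stored $F_j$ add up, but there are still fewer than $2^w$ of them. The proof of Theorem 3 therefore applies to the combined vector. □

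## 6 A Lower Bound for Nonadaptive Updates

Following [15], call an algorithm *nonadaptive* if the cells it reads or writes on the update $(i,d)$ depend only on $i$ and its initial random choices. This covers every linear sketch that is updated directly, including the one in [7]. Our algorithm is adaptive because it buffers, and we now show that some adaptivity is needed. The proof uses the compression argument of [15], with lists of geometrically growing length in place of geometrically growing increments.

**Theorem 5.** *Suppose a nonadaptive algorithm uses at most $2^{\sqrt{\log n}}$ cells of $O(\log n)$ bits, and estimates the Hamming norm within $1\pm1/2$ with probability at least $1-1/n$. Then its worst-case number $t$ of cells accessed per update is $\Omega(\log\log n)$. This holds even if all increments are $\pm1$ and random bits are free.*

**Proof.** Put $r=\lfloor\frac14\log_{10}\log n\rfloor$, $V=\lfloor n^{0.1}\rfloor$, and $s=\sum_{j=1}^r10^j\le2\log^{1/4}n$. We may assume $t\le r$. The number $\Gamma$ of possible access sets is at most $(2^{\sqrt{\log n}}+1)^t$, so $\Gamma^s=n^{o(1)}$.

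For each $j\le r$ and $v\in[V]$, draw a list $C_{j,v}$ of $10^j$ independent uniform items. All these items are distinct except with probability $(sV)^2/n\le n^{-0.7}$. Choose $v_1,\dots,v_r$ uniformly from $[V]$, and insert the items of $C_{1,v_1},\dots,C_{r,v_r}$. Let $\mathcal E$ be the event that these $s$ items all have the same access set. They are independent and uniform, so convexity gives $\Pr[\mathcal E]\ge\Gamma^{1-s}=n^{-o(1)}$.

Given the lists and the random choices, we decode $v_r,\dots,v_1$ from the memory. Suppose the lists with index above $j$ have been identified and deleted. For each $v$, subtract $C_{j,v}$ on a copy of the memory and ask for the norm. The norm is below $10^j/9$ if $v=v_j$, and at least $2\cdot10^j$ otherwise. Correct estimates thus identify $v_j$. The error-free decoding makes $rV$ queries, so decoding fails with probability at most $n^{-0.7}+rV/n$. Hence $\mathcal E$ holds and decoding succeeds with probability $n^{-o(1)}$.

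Now fix the lists and the random choices. On $\mathcal E$, the memory is determined by one access set and the contents of its cells. So at most $\Gamma2^{O(t\log n)}$ of the $V^r$ tuples can both satisfy $\mathcal E$ and be decoded correctly. Therefore $\Gamma2^{O(t\log n)}\ge V^rn^{-o(1)}$, which gives $t=\Omega(r)$. □

## 7 Concluding Remarks

At any fixed accuracy, the Hamming norm of a polynomially bounded stream with deletions can be estimated with polynomially small failure probability in constant time per update. This takes asymptotically no more space than repeating the base estimator, and no nonadaptive algorithm of comparable size can do it. The saving comes from the fraction sketch, which lets both items and increments shrink as the norm to be measured grows.

These results are asymptotic. The constants in the second algorithm are very large, and we have not run experiments. We do not know whether constant update time in this space is possible for all $\epsilon$ at $\delta=1/\mathrm{poly}(n)$. For that $\delta$, our bound is $O(\log^4(2+\min\{1/\epsilon,\log n\}))$. It also remains open whether our update time can be combined with $O(\log1/\delta)$ query time.
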